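# On Matching the Robust Guarantees of Pareto Optimization with One Solution and a Learned Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimization is known to beat particular penalty functions on particular constrained problems. We compare it with all penalty functions, meaning all monotone functions of the objective value and the constraint violation, on all constrained Boolean problems. Our measure is the *robust* running time, in which an adversary may offer extra solutions to the selection step. We prove that the best penalty function for an instance is at least as fast as Pareto optimization, and faster by at most the maximum archive size. Our main result is that this function need not be known. On every integer-valued problem, one parameter-free method that mutates a single solution and learns its penalty needs expected time polynomial in the robust time of Pareto optimization, the maximum archive size and the bit length of the values.

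Robustness cannot be dropped. On a minimum cost coverage instance, Pareto optimization from a random start finds an optimum in $O(n^{3/2})$ expected time. Every single-solution method that uses the same mutation and observes only objective and violation values needs $2^{\Omega(n^{1/12})}$ time.

## 1 Introduction

A general-purpose optimizer can handle constraints in two common ways [Coello Coello, 2002]. The *penalty function method* merges the objective and the violation into one number. *Pareto optimization* keeps them apart and maintains an archive of non-dominated solutions. The second approach has guarantees for spanning trees [Neumann and Wegener, 2006], set cover [Friedrich *et al.*, 2010] and submodular maximization [Friedrich and Neumann, 2015].

Qian, Yu and Zhou [2015] compared the two approaches on minimum matroid optimization and minimum cost coverage. On the latter they obtained an exponential advantage for Pareto optimization, and they asked how widely it applies. Their lower bounds concern a fixed penalty that ranks violation before cost. It is therefore unclear whether the advantage comes from the archive or from the choice of penalty.

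The closest later work is by Neumann and Rudolph [2024]. They matched the guarantees of Pareto optimization for monotone submodular maximization with single-objective algorithms that gradually raise the budget. Their algorithms are designed for that setting, and the one for general costs still uses an archive.

This paper treats arbitrary problems. Let $POM^*$ be the worst expected running time of Pareto optimization when an adversary may offer additional solutions for selection. Let $PFM^*$ be the same quantity for the penalty function method with the best monotone penalty for the instance. A standard analysis of Pareto optimization tracks a quantity that cannot deteriorate when a solution is replaced by a dominating one, so it bounds $POM^*$. In particular, this holds for both general upper bounds of Qian *et al.* Write $P_{\max}$ for the largest possible archive size. We prove the following.

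- On every instance, $PFM^*\le POM^*\le P_{\max}\cdot PFM^*$ (Theorem 1). Thus, up to its archive size, the robust guarantee of Pareto optimization is exactly that of the best penalty function.
- One fixed adaptive penalty method needs expected time polynomial in $PFM^*$, $P_{\max}$ and $b$ on every instance with $b$-bit integer values (Theorem 2). Thus, whenever the archive and the bit length are polynomial, every robust polynomial guarantee of Pareto optimization is attained with one parent and no knowledge of the problem.
- Without the adversary, Pareto optimization can find an optimum exponentially faster than every single-solution method that uses the same mutation and observations (Theorem 3). Thus, the first two results fail for the ordinary expected time from a random start.

Theorem 1 combines value iteration for stochastic games [Shapley, 1953] with drift analysis [He and Yao, 2004]. The method of Theorem 2 raises values at dead ends, as real-time search does [Korf, 1990; Koenig, 2001]. It also refines a grid after failure, as the parti-game algorithm does [Moore and Atkeson, 1995]. The new step is to show that refining only the non-dominated cells suffices, even when there are exponentially many objective values.

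The instance of Theorem 3 exploits the "go with the winners" effect [Aldous and Vazirani, 1994]. Lower bounds for whole classes of heuristics are known in other models, for example under elitist selection [Doerr and Lengler, 2015] and for parity learning with limited memory [Brandenberger *et al.*, 2026].

Section 2 gives the definitions. Sections 3 and 4 study static and adaptive penalties, Section 5 proves the separation, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Constrained Optimization

**Definition 1 (Instance)** *An instance consists of an objective $f:\{0,1\}^n\to\mathbb R$ to be minimized and a violation degree $v:\{0,1\}^n\to\mathbb R_{\ge0}$ that vanishes exactly on the feasible solutions. Here $n\ge2$.*

Let $g(x)=(f(x),v(x))$, and let $Z$ be the image of $g$. We order vectors componentwise. A solution $x$ *weakly dominates* $y$ if $g(x)\le g(y)$, and *dominates* $y$ if also $g(x)\ne g(y)$. Let $P_{\max}$ be the largest number of pairwise incomparable vectors in $Z$. It is at most the number of distinct values of $v$.

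We fix a nonempty proper subset of the solutions, called *targets*. We require that any solution weakly dominating a target is a target. The usual choices are the optimal solutions and the feasible $\alpha$-approximate solutions.

Throughout, $x'$ denotes an *offspring* of $x$, obtained by flipping each bit independently with probability $1/n$. A given one-bit neighbor is produced with probability at least $1/(en)$. We write $a^+=\max\{a,0\}$ and identify solutions with subsets of $\{1,\dots,n\}$.

### 2.2 The Penalty Function Method

**Definition 2 (Penalty Function)** *A penalty function is a map $h:Z\to\mathbb R$ such that $p\le p'$ implies $h(p)\le h(p')$.*

This includes $f+\lambda v$ for $\lambda\ge0$, every $f+\varphi(v)$ with $\varphi$ nondecreasing, and the rule that compares violations first. For functions on vectors, we abbreviate $h(g(x))$ to $h(x)$.

**Algorithm 1 (The Penalty Function Method)**

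1. Choose $x$ uniformly at random.
2. Repeat: generate $x'$, and replace $x$ by $x'$ if $h(x')\le h(x)$.

### 2.3 The Pareto Optimization Method

We use the algorithm analyzed by Qian *et al.* [2015].

**Algorithm 2 (The Pareto Optimization Method)**

1. Let the archive $P$ consist of one uniformly random solution.
2. Repeat: choose $x\in P$ uniformly and generate $x'$. Unless a member of $P$ dominates $x'$, delete the members that $x'$ weakly dominates and insert $x'$.

The archive never has more than $P_{\max}$ members. Every solution seen so far is weakly dominated by some member.

### 2.4 Robust Running Time

The running time is the number of solutions evaluated after the initial one, up to the first appearance of a target.

**Definition 3 (Robust Running Time)** *An adversary chooses the initial solution. Before each iteration, knowing the history, it may submit finitely many solutions. These pass through the selection step like offspring and are not counted. The suprema of the expected running times of Algorithms 1 and 2 over all adversaries are $PFM^*(h)$ and $POM^*$. We put $PFM^*=\inf_h PFM^*(h)$.*

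The ordinary expected running time is at most the robust one.

**Lemma 1 (Additive Drift)** [He and Yao, 2004] *Let $X_t$ be a bounded nonnegative process, let $T$ be the first time that $X_t=0$, and let $\delta>0$. If the conditional expectation of $X_t-X_{t+1}$ given the history is at least $\delta$ whenever $t<T$, then $\mathbb E[T]\le\mathbb E[X_0]/\delta$. If it is at most $\delta$ whenever $t<T$, then $\mathbb E[T]\ge\mathbb E[X_0]/\delta$.*

Suppose that a penalty function $h\ge0$ vanishes exactly on the targets, and that $\mathbb E[(h(x)-h(x'))^+]\ge\delta$ for every non-target $x$. Submissions cannot increase the current value of $h$, so Lemma 1 gives

$$PFM^*(h)\le(\max h)/\delta.\tag{1}$$

## 3 On Static Penalty Functions

**Theorem 1** *For every instance and target set, the infimum defining $PFM^*$ is attained, and*
$$PFM^*\le POM^*\le P_{\max}\cdot PFM^*.$$

The idea is to construct one function $d$ with two roles. As a penalty, it decreases by at least one per iteration in expectation. As a guide for the adversary, it prevents either algorithm from progressing faster than that.

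**Lemma 2** *There is a penalty function $d\ge0$, vanishing exactly on the targets, with the following properties. Put $\Delta(x)=\mathbb E[(d(x)-d(x'))^+]$. For every non-target $x$:*

*(a) $\Delta(x)\ge1$;*

*(b) some $z$ satisfies $g(z)\le g(x)$, $d(z)=d(x)$ and $\Delta(z)=1$.*

**Proof.** Let $d_0=0$ and define
$$d_{t+1}(p)=\max_{z\text{ non-target},\ g(z)\le p}\Big(1+\mathbb E\big[\min\{d_t(z),d_t(z')\}\big]\Big),$$
where an empty maximum is $0$. Each $d_{t+1}$ is monotone in $p$, is zero on the targets, and is at least one elsewhere. By induction, $d_{t+1}\ge d_t$.

An offspring is a target with probability at least $n^{-n}$. Hence $d_t\le n^n$ implies $d_{t+1}\le1+(1-n^{-n})n^n=n^n$. The sequence therefore converges to a fixed point $d$ of the recursion.

Taking $p=g(x)$ and $z=x$ gives $d(x)\ge1+\mathbb E[\min\{d(x),d(x')\}]$, which is (a). Now let $z$ attain the maximum for $p=g(x)$. By (a) and monotonicity,
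$$d(x)=1+\mathbb E[\min\{d(z),d(z')\}]\le d(z)\le d(x).$$
Equality holds throughout, which is (b). □

**Proof of Theorem 1.** Let $D=\max d$. Eq. (1) gives $PFM^*(d)\le D$.

For either algorithm, let $X_t$ be the least value of $d$ among all solutions seen so far. In Algorithm 2 some archive member attains $X_t$, and it is selected with probability at least $1/P_{\max}$. Lemmas 1 and 2(a) give $POM^*\le P_{\max}D$.

For the lower bounds, call $z$ *tight* if $\Delta(z)=1$. The adversary starts with a solution of value $D$. Before each iteration, as long as some stored solution $x$ is not tight, it submits the solution $z$ of Lemma 2(b).

Algorithm 1 accepts $z$ under every penalty function, because $g(z)\le g(x)$. Algorithm 2 also accepts $z$ and deletes $x$, because a member dominating $z$ would dominate $x$. After finitely many submissions, all stored solutions are tight and $X_t$ is unchanged.

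Whichever parent $z$ is now chosen, we have $d(z)\ge X_t$. The expected decrease of $X_t$ is therefore
$$\mathbb E[(X_t-d(z'))^+]\le\Delta(z)=1.$$
By Lemma 1, $POM^*\ge D$ and $PFM^*(h)\ge D$ for every $h$. In particular, $PFM^*=PFM^*(d)=D$. □

From now on we write $D=PFM^*$. Note that $D\ge1$.

We next consider the two classes of Qian *et al.* [2015]. In both, the objective is $w(x)=\sum_iw_ix_i$, with positive integer weights at most $w_{\max}$.

- In *minimum matroid optimization*, $v(x)=r-\operatorname{rank}(x)$ for a matroid of rank $r$. The targets are the optimal solutions.
- In *minimum cost coverage*, $v(x)=(q-F(x))^+$ for a nonnegative monotone submodular $F$. We scale $F$ and $q$ to be integers. The targets are the feasible $H_q$-approximate solutions, where $H_q$ is the $q$-th harmonic number.

Let $N$ be the number of distinct positive values of $v$. For matroids, $N=r$.

**Corollary 1** *On both classes, $D\le en\,(N+1+\ln(nw_{\max}))$.*

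**Proof.** For matroids, let $B(u)$ be the least weight of a set of rank $r-u$. For coverage, let $B(u)=(H_q-H_u)\cdot OPT$. In both cases $B$ is nonincreasing. Call $x$ *good* if $w(x)\le B(v(x))$. The empty set is good, and the targets are the good feasible solutions.

The proofs of Theorems 1 and 3 of Qian *et al.* [2015] establish the greedy step: every good infeasible solution has a good one-bit neighbor with smaller violation.

For good $x$, let $h(x)$ be the number of positive violation values that are at most $v(x)$. For other $x$, let $h(x)=N+1+\ln w(x)$. This is a penalty function.

At a good non-target, the greedy step lowers $h$ by at least one. At a solution that is not good, deleting element $i$ lowers $h$ by at least $w_i/w(x)$, and these amounts sum to one. Eq. (1) applies with $\delta=1/(en)$. □

Multiplying by $P_{\max}\le N+1$ recovers both upper bounds of Qian *et al.* A static, instance-dependent penalty thus achieves those bounds with the factor $N$ removed.

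The archive can indeed cause a slowdown close to $P_{\max}$.

**Proposition 1** *There is a coverage instance with $P_{\max}=2^n$ and $D=O(n^2)$ on which Algorithm 2 needs expected time at least $(2^n-1)/2$, even without an adversary.*

**Proof.** Take $w_i=2^{i-1}$, $F=w$ and $q=2^n-1$. Only $1^n$ is feasible. Put $h=1+\ln v$ on infeasible solutions and $h(1^n)=0$. Adding element $i$ lowers $h$ by at least $w_i/v(x)$, so Eq. (1) gives $D=O(n^2)$.

Distinct solutions are incomparable, so Algorithm 2 keeps everything it generates. Its law is then invariant under XOR with any fixed string, and each generated solution is uniform. The probability of success within $t$ iterations is at most $(t+1)/2^n$. Summing the complementary probabilities proves the claim. □

When there are few objective vectors, the adversary can be replaced by a worst-case start.

**Proposition 2** *Modify Algorithm 2 to reject any offspring whose vector is already in the archive. If this variant has expected running time at most $T$ from every initial archive, then $D\le|Z|\,T$.*

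**Proof.** Give the target vectors rank $0$. We rank the others one at a time, keeping the set $Y$ of ranked vectors downward closed in $Z$.

For each minimal vector of $Z\setminus Y$, choose a solution with that vector whose probability of mutating into $Y$ is smallest. Start the variant from these solutions. It rejects every offspring until one falls in $Y$, so one of these probabilities is at least $1/T$. Give the corresponding vector the next rank.

The resulting ranking is a penalty function, and Eq. (1) applies with $\delta=1/T$. □

## 4 On Adaptive Penalty Functions

The function $d$ depends on the whole instance. We now give one method that learns a sufficient substitute from the values it observes. In this section $f$ and $v$ take integer values in $[0,2^b)$, with $b\ge1$.

The method keeps two sets of integer *cuts*, $C_1$ and $C_2$, both containing $0$. The set $C_i$ divides axis $i$ into intervals $[c,c')$ between consecutive cuts and a last interval $[c,\infty)$. To *split* $[c,c')$ is to add the cut $\lfloor(c+c')/2\rfloor$. To split $[c,\infty)$ is to add the cut $2c+1$. Let $\langle p\rangle$ be the vector $p$ with each coordinate rounded down to a cut.

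The penalty is stored in sets $Q_1,\dots,Q_s$ of rounded vectors:
$$h(p)=\max\big(\{0\}\cup\{j:\ c\le p\text{ for some }c\in Q_j\}\big).$$
At every moment, this is a penalty function in the sense of Definition 2.

**Algorithm 3 (The Adaptive Penalty Method)** *For $k=1,2,\dots$ and each $s\in\{1,2,4,\dots,2^k\}$, run the following procedure with $\tau=2ks$, stopping it after $2^k$ evaluations.*

1. Set $C_1=C_2=\{0\}$ and choose $x$ uniformly at random.
2. Begin a *round* by setting $Q_1=\dots=Q_s=\emptyset$.
3. Generate up to $\tau$ offspring of $x$. As soon as one satisfies $h(x')<h(x)$, replace $x$ by it and end this step (a *move*). If none does, add $\langle g(x)\rangle$ to $Q_{h(x)+1}$ (a *stall*).
4. If $Q_s=\emptyset$, return to step 3.
5. For $i=1,2$, split once each interval of axis $i$ whose left end is the $i$-th coordinate of a minimal element of some $Q_j$. Return to step 2.

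The best feasible solution evaluated is recorded as the output, but is not retrieved as a parent. The method is not told $b$, $D$, $P_{\max}$ or the target set. Its bookkeeping takes time polynomial in $n$, $b$ and the number of evaluations.

**Theorem 2** *For every instance with integer values in $[0,2^b)$ and every target set, the expected running time of Algorithm 3 is $O(K\log^2(2K))$, where*
$$K=P_{\max}^4\,D^5\,b^2\le P_{\max}^4\,(POM^*)^5\,b^2.$$

The idea is that a stall raises the penalty of a whole grid cell. This is fast, but it may wrongly penalize better solutions in that cell. We show that every completed round exposes such an error at a *minimal* cell. Step 5 then advances a binary search for a corner of a level set of $d$. There are few such corners and few minimal cells, so the grid stays polynomial in size.

Let $\psi=\lceil2d\rceil$ and $L=\lceil2D\rceil$. For a non-target $x$, let $\pi$ be the probability that $d(x')\le d(x)-1/2$. Lemma 2(a) gives $1\le1/2+\pi D$. Hence
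$$\Pr[\psi(x')<\psi(x)]\ge1/L.\tag{2}$$

For $1\le j\le L$, the set $U_j=\{p\in Z:\psi(p)\ge j\}$ has at most $P_{\max}$ minimal elements. For each such element $u$ and each $i\in\{1,2\}$, call the pair $(i,u_i)$ *critical*. There are at most $2P_{\max}L$ critical pairs.

A split on axis $i$ is *useful* for $(i,u_i)$ if the interval contains $u_i$ and its left end is smaller than $u_i$.

Imagine that each execution of step 3 draws its $\tau$ offspring in advance. Call an execution at a non-target $x$ *unlucky* if none of them has $\psi(x')<\psi(x)$.

**Lemma 3** *Let $s>L$. If a round is completed before any target is evaluated and has no unlucky execution, then its step 5 makes a useful split.*

**Proof.** First, for $j\ge1$, every element of $Q_{j+1}$ lies above an element of $Q_j$. Indeed, it equals $\langle g(x)\rangle$ for a solution with $h(x)=j$ at that time. Thus $g(x)\ge c$ for some $c\in Q_j$. Since $c$ is a grid point, $\langle g(x)\rangle\ge c$.

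Suppose that no split is useful, and let $h$ be the penalty at the end of the round. We prove by induction on $j=0,\dots,s$ that every solution $y$ satisfies
$$h(y)\ge j\ \Longrightarrow\ \psi(y)\ge j.\tag{3}$$

The case $j=0$ is trivial. Assume (3) for $j$, and let $h(y)\ge j+1$. By the first paragraph, $g(y)\ge c$ for some minimal element $c$ of $Q_{j+1}$. Let $x$ be the solution whose stall inserted $c=\langle g(x)\rangle$.

All $\tau$ offspring in that stall had penalty at least $j$, and penalties only increase within a round. By (3), they all have $\psi\ge j$. The execution was not unlucky, so $\psi(x)\ge j+1$. Hence $g(x)\ge u$ for some minimal element $u$ of $U_{j+1}$.

If $c_i<u_i$ for some $i$, then $c_i<u_i\le g_i(x)$. The interval with left end $c_i$ would then contain $u_i$, and step 5 would split it usefully. Therefore $u\le c\le g(y)$, and so $\psi(y)\ge j+1$. This completes the induction.

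The last solution of the round has $h=s$. By (3) it has $\psi\ge s>L$, a contradiction. □

**Lemma 4** *Let $s>L$, and ignore the evaluation budget. If no execution is unlucky, the procedure evaluates a target within $O(\tau s^2P_{\max}^4L^2b^2)$ evaluations.*

**Proof.** Consider one critical pair. At most $b$ splits of an unbounded interval are useful for it, since the left ends are $0,1,3,7,\dots$. The bounded intervals that these splits create have lengths that are powers of two, at most $2^{b-1}$. So at most $b-1$ further splits are useful for the pair. By Lemma 3, at most $R=4P_{\max}Lb$ rounds are completed before a target is evaluated.

Rounding is monotone, so incomparable rounded vectors come from incomparable vectors. Thus every antichain in $\langle Z\rangle=\{\langle p\rangle:p\in Z\}$ has at most $P_{\max}$ elements. In particular, step 5 adds at most $sP_{\max}$ cuts per axis, and $|C_i|\le1+RsP_{\max}$ throughout.

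Number the cuts on each axis in increasing order. Grid points whose two numbers have the same sum form an antichain. Hence
$$|\langle Z\rangle|\le P_{\max}(|C_1|+|C_2|)=O(RsP_{\max}^2).$$

Within a round, each rounded vector enters each $Q_j$ at most once. There are thus at most $s|\langle Z\rangle|$ stalls. The penalty of the current solution starts at $0$, rises by one at each stall, and falls by at least one at each move. So there are no more moves than stalls.

Each move or stall takes at most $\tau$ evaluations. The total over $R+1$ rounds is $O(\tau s^2R^2P_{\max}^2)$. □

**Proof of Theorem 2.** Let $s$ be the power of two with $L<s\le2L$. For $\tau=2ks$, the bound of Lemma 4 is at most $\gamma kK$, where $\gamma$ is a sufficiently large absolute constant.

Let $k_0$ be the least positive integer such that $2^k\ge\gamma kK$ for all $k\ge k_0$. Then $2^{k_0}=O(K\log(2K))$. For each $k\ge k_0$, our value of $s$ is tried with a sufficient budget.

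That run executes step 3 at most $2^k$ times. By Eq. (2), the probability that some execution is unlucky is at most
$$2^ke^{-\tau/L}\le2^ke^{-2k}\le e^{-k}.$$
So each $k\ge k_0$ succeeds with probability at least $1-e^{-k}$, whatever happened before. All runs for a given $k$ together cost $(k+1)2^k$ evaluations. The expected total is $O(k_02^{k_0})=O(K\log^2(2K))$. □

Combining Theorem 2 with Corollary 1 and Proposition 2 gives two statements that involve no adversary.

**Corollary 2** *(a) Algorithm 3 finds a minimum weight basis of any matroid in expected time polynomial in $n$ and $\log w_{\max}$. It finds an $H_q$-approximate minimum cost cover in expected time polynomial in $n$, $N$, $\log w_{\max}$ and $\log q$.*

*(b) On any instance with $b$-bit integer values that satisfies the hypothesis of Proposition 2, Algorithm 3 needs expected time polynomial in $T$, $|Z|$ and $b$.*

## 5 Pareto Optimization vs. Single-Solution Methods

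We now show that $POM^*$ cannot be replaced by the ordinary expected running time in Theorems 1 and 2.

**Definition 4 (Single-Solution Method)** *Such a method holds one solution, initially uniform. In each step it either restarts from a fresh uniform solution, or generates an offspring and decides whether to adopt it. Its decisions may be randomized and tailored to the instance. They may depend on its earlier decisions and on all vectors $g$ observed so far, but not otherwise on the bit strings.*

This covers static, time-varying and adaptive penalties in $(f,v)$, simulated annealing with any schedule, and Algorithm 3.

**Example 1** *Let $\ell$ be a large integer and $n=\ell^{12}$. The ground set contains disjoint sets $A$ and $R_j,B_j$ for $1\le j\le2\ell$, with $|A|=10\ell^2$ and $|R_j|=|B_j|=\ell^7$. All other elements are* fillers. *Each $R_j$ and each $B_j$ has one designated* leader. *Put $c_j=10\ell^2+5\ell j$ and $m=c_{2\ell}=20\ell^2$.*

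- *For $0\le j\le2\ell$, a $j$-checkpoint is a set of size $c_j$ consisting of $A$, at least $2\ell$ elements from each of $R_1,\dots,R_j$, and fillers.*
- *A red (blue) $j$-block is a subset of $R_j$ (of $B_j$) that contains its leader and has at most $3\ell$ elements.*
- *A solution is* marked *if it is a subset of $A$, a checkpoint, or the union of a $(j-1)$-checkpoint and a $j$-block for some $j$.*

*All weights are $1$. The constraint is $F(x)\ge q=(m+2)^2-3$, where*
$$F(x)=(m+2)^2-\big((m+2-|x|)^+\big)^2+\mathbf 1[x\text{ is marked}].$$

Starting from a set of size at most $m$, the size-dependent part of $F$ has first difference at least $3$ and second difference $-2$. The indicator has first differences at least $-1$ and second differences at most $2$. Above size $m$, the indicator vanishes and the rest is nondecreasing and concave. Thus $F$ is nonnegative, monotone and submodular.

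The optimal solutions are the $2\ell$-checkpoints. No solution with size strictly between $c_{j-1}+3\ell$ and $c_j$ is marked. Also, $P_{\max}\le m+2$ and $b=O(\log n)$.

**Theorem 3** *On Example 1, Algorithm 2 finds an optimal solution in $O(n^{3/2})$ expected time. Every single-solution method evaluates an optimal solution within $2^{\ell/4}$ evaluations with probability $2^{-\Omega(\ell)}$.*

In each stage, red and blue blocks look alike. The choice is revealed only after an unmarked range of sizes has been crossed. A single solution cannot go back across that range without losing elements of $A$, whereas the archive still holds the previous checkpoint. The next two lemmas prove the two claims.

**Lemma 5** *On Example 1, Algorithm 2 has expected running time $O(n\ell^5)$.*

**Proof.** The archive has one *slot* for each size $0,\dots,m$, and at most one larger member. An offspring of size at most $m$ takes its slot unless it is unmarked and the occupant is marked.

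With unit weights, the empty set is found in $O(P_{\max}n\log n)$ expected time [Qian *et al.*, 2015, Lemma 2 and proof of Theorem 3]. Adding elements of $A$ one at a time then yields the $0$-checkpoint in $O(|A|\,nm)=O(n\ell^4)$ expected time.

Now suppose that slot $c=c_{j-1}$ holds a checkpoint, as it will from then on. Let $\beta$ be the leader of $B_j$. Call $x$ *clean* in each of the following cases:

- $|x|\le c$ and $\beta\notin x$;
- $c<|x|\le c+3\ell$, and $x$ is a $(j-1)$-checkpoint plus a red $j$-block;
- $c+3\ell<|x|\le c_j$, and $x$ is a $(j-1)$-checkpoint plus at least $2\ell$ elements of $R_j$ plus fillers.

Let $t$ be largest such that slots $0,\dots,t$ all hold clean solutions. When $t=c_j$, a $j$-checkpoint has been found.

Call an iteration *disturbing* if it flips more than $\ell$ bits, flips $\beta$, or deletes an element and yields size at most $m$. When $t\ge c+3\ell$, also call it disturbing if it flips any non-filler.

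An iteration that is not disturbing cannot decrease $t$. To see this, let its offspring $y$ have size at most $t$. Then $y$ contains its parent, so the parent is clean and $\beta\notin y$. If $|y|\le c$, then $y$ is clean. If $c<|y|\le c+3\ell$, then $y$ is accepted only if marked, in which case it is clean. If $|y|>c+3\ell$, the parent has size greater than $c+2\ell$ and only fillers were added, so $y$ is again clean.

Selecting slot $t$ and adding one suitable element increases $t$. For $t<c$, this uses that slot $t+1$ is empty or holds a solution containing $\beta$, which is unmarked. The probabilities per iteration are as follows.

| Range of $t$ | Element added | Increase | Disturbance |
|---|---|---|---|
| $t<c$ | a filler | $\Omega(\ell^{-2})$ | $O(\ell^2/n)$ |
| $t=c$ | the leader of $R_j$ | $\Omega(\ell^{-2}/n)$ | $O(\ell^2/n)$ |
| $c<t<c+3\ell$ | an element of $R_j$ | $\Omega(\ell^5/n)$ | $O(\ell^2/n)$ |
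| $c+3\ell\le t<c_j$ | a filler | $\Omega(\ell^{-2})$ | $O(\ell^8/n)$ |

For the last column, more than $\ell$ bits flip with probability at most $1/\ell!$. A deletion yielding size at most $m$ has probability at most $(m+1)/n$. This also holds for a large parent, since one of any $m+1$ fixed elements must then be deleted.

From any state, $t$ therefore reaches $c_j$ before the next disturbance with probability at least
$$(1-O(\ell^{-3}))^{m}\cdot\Omega(\ell^{-4})\cdot(1-O(\ell^{-2}))^{2\ell}=\Omega(\ell^{-4}).$$
Each such attempt lasts at most $n$ iterations in expectation, because $\beta$ flips with probability $1/n$. So each of the $2\ell$ stages takes $O(n\ell^4)$ expected time. □

**Lemma 6** *On Example 1, for large $\ell$, the first $T$ solutions evaluated by a single-solution method include an optimum with probability at most $5T^2(2/3)^\ell$.*

**Proof.** We call the evaluated solutions *samples*. We may tell the method the size of each sample and whether it is marked, since these determine $g$. Consider three bad events among the first $T$ samples:

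- $E_1$: some mutation flips more than $\ell$ bits.
- $E_2$: the first marked sample from some start or restart onward contains $A$.
- $E_3$: at some time the current solution $z$ has $|z|\le m$, the next marked sample $y$ contains $A$, and either $|z\setminus y|\ge\ell$ or $y\setminus z$ contains at least $\ell$ non-fillers.

*The bad events are unlikely.* Clearly $\Pr[E_1]\le T/\ell!$.

Fix a time and the history up to it. Consider the *blind* continuation, in which the method is told that all later samples are unmarked. It agrees with the true run up to and including the generation of the next marked sample. Its decisions depend on later samples only through their sizes.

In the blind continuation that begins with a start or restart, each sample is uniform given its size. Marked solutions have size at most $m$, so $\Pr[E_2]\le T^2(m/n)^{|A|}$.

In the blind continuation from $z$, the law of each sample $y$ is invariant under permutations preserving $z$. Given their sizes, $z\setminus y$ and $y\setminus z$ are thus uniform subsets of $z$ and of its complement.

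There are $S=O(\ell^8)$ non-fillers. The probability that $|y|\le m$ and $y\setminus z$ contains at least $\ell$ of them is at most $(mS/(n-m))^\ell\le2^{-\ell}$.

Any other occurrence of $E_3$ requires $|A\setminus z|<\ell$. In that case $A$ occupies at least a third of $z$. The probability that $z\setminus y$ has size at least $\ell$ and avoids $A$ is then at most $(2/3)^\ell$. A union bound over the two times gives $\Pr[E_3]\le2T^2(2/3)^\ell$.

*Success requires choosing red in every stage.* Suppose that an optimum is sampled and no bad event occurs. Since $E_2$ fails, a proper subset of $A$ is sampled between the last preceding start or restart and that optimum. Let $t_0$ be the last time this happens. From then until the optimum there is no restart, and every marked sample contains $A$. Since $E_1$ fails, the current solution $z_0$ after step $t_0$ has at most $\ell$ elements outside $A$.

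Let $t_j$ be the first time after $t_0$ that the current solution has size at least $c_j-\ell$, and call that solution $z_j$. Sizes change by at most $\ell$ per step. Hence $t_1<\dots<t_{2\ell}$ all precede the optimum, and $|z_j|<c_j$.

Let $y$ be the next marked sample after $t_j$. Since $E_3$ fails, $|y|>c_j-2\ell=c_{j-1}+3\ell$, and therefore $|y|\ge c_j$. Thus $y$ has at least $2\ell$ elements of $R_j$ and none of $B_j$. Using the failure of $E_3$ again,
$$|z_j\cap R_j|>\ell>|z_j\cap B_j|.$$

*These choices are unlikely.* Now fix a deterministic $t_0$. Condition on any history through $t_0$ in which $z_0$ has at most $\ell$ elements outside $A$. Let $G_j$ be the event that $t_j$ is reached with no intervening restart or mutation of more than $\ell$ bits, and that $|z_j\cap R_j|>|z_j\cap B_j|$.

For at least $\ell$ indices $j$, the set $z_0$ is disjoint from $R_j\cup B_j$. For such a $j$, let $\sigma$ be a permutation that exchanges $R_j$ with $B_j$, maps leader to leader, and fixes all other elements. It fixes $z_0$ and preserves the marks of all solutions of size less than $c_j$.

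On $G_j$, all samples after $t_0$ and up to $t_j$ have size less than $c_j$. So $\sigma$ maps each such run segment to an equally likely one. It preserves $G_1,\dots,G_{j-1}$ and reverses the inequality in $G_j$. Hence
$$\Pr[G_1\cap\dots\cap G_j]\le\tfrac12\Pr[G_1\cap\dots\cap G_{j-1}].$$

All the events $G_j$ thus hold together with probability at most $2^{-\ell}$. Summing over the $T$ choices of $t_0$ and adding the bad events proves the lemma. □

**Proof of Theorem 3.** Lemma 5 gives the bound $O(n^{17/12})$. Lemma 6 with $T=2^{\ell/4}$ bounds the success probability by $5(2\sqrt2/3)^\ell=2^{-\Omega(\ell)}$. □

## 6 Conclusion

Under the robust running time, Pareto optimization matches the best monotone penalty function for the instance up to its archive size. On integer-valued problems, one adaptive penalty method with a single parent attains the same targets in time polynomial in that guarantee, the archive size and the bit length. The general upper bounds of Qian *et al.* [2015] therefore do not depend on keeping an archive, up to polynomial overhead. An archive can still give an exponential advantage from a random start, by allowing an irreversible random choice to be retried.

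The polynomial in Theorem 2 is large, and we do not claim that it is optimal. It remains open whether a learned penalty can come within polylogarithmic factors of $P_{\max}\cdot PFM^*\cdot b$.
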